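# A short proof of the characterization of essential sets in unified vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the Kapoor–Lalitha characterization of essential sets of efficient solutions, with both the objective and the feasible set perturbed. As in their work, feasible sets are compact, the preference is a partial order induced by a closed set $D$ in a normed space, and objectives are $D$-lower and $D$-upper semicontinuous. The proof uses two elementary properties of level sets and one perturbation. Their assumption that $D$ contains a ray is weakened to the assumption that the origin is not isolated in $D$. This cannot be weakened further if the decision space has at least two points. Under the same assumptions we deduce the characterizations of essential efficient solutions and essential components.

**Keywords** Vector optimization · Essential sets · Essential components · Level sets · Domination property

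**Mathematics Subject Classification** 90C29 · 90C31 · 49J45

## 1 Introduction

A set of solutions is essential if every sufficiently small perturbation of the problem has a solution close to that set. The idea comes from the work of Fort [2] and Kinoshita [4] on fixed points. It was taken up by Yu [13] for multiobjective problems and by Luo [5] for scalar problems. Xiang and Zhou [12] characterized essential efficient solutions and essential components for continuous objectives with values in $\mathbb R^n$, ordered by $\mathbb R^n_+$.

Kapoor and Lalitha [3] extended this theory to semicontinuous objectives with values in a normed space, partially ordered by a closed set $D$ that need not be a cone. They also let the compact feasible set vary. Their central result concerns *efficient fibres*, that is, the sets of all feasible points sharing a given minimal value. Every efficient fibre is essential [3, Theorem 5]. Moreover, if $D$ contains a ray, then a nonempty closed set of efficient solutions is essential exactly when each of its neighbourhoods contains an efficient fibre [3, Theorem 7].

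The argument in [3] is the only one we know in this generality. In both directions it solves auxiliary problems on level sets cut down to a closed neighbourhood, using an existence theorem from [1]. It then compares their solutions with the feasible points outside that neighbourhood. We prove both theorems by working with whole level sets. This removes the auxiliary problems, the ensuing comparisons and the nested arguments by contradiction. A single limit computation gives the compactness of level sets, the closedness of efficient fibres and the convergence of perturbed solutions. No result from vector optimization is assumed.

The ingredients are classical. The maximal chain argument in Lemma 2 goes back to Wallace [10] and Ward [11]. Passing from an approximating feasible point to an efficient point below it is the usual way of using the domination property in stability theory; see Tanino and Sawaragi [9], and also [7,8]. Level set mappings are likewise used to prove lower semicontinuity in set optimization, for instance in [6]. The idea of adding a distance-dependent multiple of an element of $D$ to the objective is taken from [3]. Our contribution is the shorter arrangement of these ideas, together with the exact condition on $D$ under which the characterization holds.

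Section 2 fixes the setting, and Sect. 3 proves the two properties of level sets. Section 4 shows that efficient fibres are essential. Section 5 proves the characterization, discusses its hypothesis and derives its consequences. Section 6 concludes.

## 2 Preliminaries

Let $(X,d)$ be a metric space and $Y$ a real normed linear space. We write $B_\delta$ for the open ball of radius $\delta$ about $0_Y$, and $B(x,r)$ for an open ball in $X$. Throughout, $D\subseteq Y$ satisfies

$$D \text{ is closed},\qquad D+D\subseteq D,\qquad D\cap(-D)=\{0_Y\}. \tag{H}$$

Thus the relation $y\preceq_D y'$, defined by $y'-y\in D$, is a partial order.

A mapping $f:X\to Y$ is *$D$-lower semicontinuous* if, for each $x\in X$ and $\delta>0$, we have $f(u)\in f(x)+B_\delta+D$ for all $u$ near $x$. It is *$D$-upper semicontinuous* if the same holds with $-D$ in place of $D$. Let $\mathcal{LU}(X,Y)$ be the set of mappings with both properties. By the triangle inequality, adding a continuous mapping preserves each property.

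Let $S$ be the set of pairs $s=(A,f)$ with $A\subseteq X$ nonempty and compact and $f\in\mathcal{LU}(X,Y)$. It carries the metric

$$\varrho\big((A,f),(A',f')\big)=h(A,A')+\min\Big\{\sup_{x\in X}\|f(x)-f'(x)\|,\ \tfrac12\Big\},$$

where $h$ is the Hausdorff distance. The pair $s$ represents the problem

$$(\mathrm P)_s\qquad D\text{-}\min f(x)\quad\text{subject to } x\in A.$$

A point $a\in A$ is *efficient* if $x\in A$ and $f(x)\preceq_D f(a)$ imply $f(x)=f(a)$. Let $E(s)$ be the set of efficient points and $M(s):=f(E(s))$. The *efficient fibres* of $s$ are the sets

$$f^{-1}(y):=\{x\in A\mid f(x)=y\},\qquad y\in M(s).$$

They are nonempty subsets of $E(s)$. The following notions are those of [3].

**Definition 1** A nonempty set $e(s)\subseteq E(s)$ is an *essential set* of $E(s)$ if it is closed in $X$ and, for each open $U\supseteq e(s)$, we have $E(s')\cap U\ne\emptyset$ for all $s'$ in some neighbourhood of $s$. A point $\bar x\in E(s)$ is an *essential efficient solution* if $\{\bar x\}$ is an essential set. A connected component of $E(s)$ is an *essential component* if it contains an essential set.

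## 3 Level sets and domination

The *level sets* of $s=(A,f)\in S$ are the sets

$$L(s,a):=\{x\in A\mid f(x)\preceq_D f(a)\},\qquad a\in A.$$

Note that $a\in L(s,a)$. Transitivity and the definition of efficiency give

$$x\in L(s,a)\ \Longrightarrow\ L(s,x)\subseteq L(s,a), \tag{1}$$

$$a\in E(s)\ \Longleftrightarrow\ L(s,a)=f^{-1}(f(a)). \tag{2}$$

The first lemma contains the only estimate that we need.

**Lemma 1** *Suppose that* (H) *holds and $s_n=(A_n,f_n)\to s=(A,f)$ in $S$. Let $a_n\in A_n$ converge to $a\in A$, and let $x_n\in L(s_n,a_n)$. Then, a subsequence of $(x_n)$ converges to a point of $L(s,a)$. In particular, every level set is compact.*

*Proof* Since $d(x_n,A)\le h(A_n,A)\to0$ and $A$ is compact, we may pass to a subsequence with $x_n\to x\in A$. Let $\delta>0$. By the uniform convergence $f_n\to f$ and the two semicontinuity properties of $f$, for large $n$ we have

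$$f_n(x_n)-f(x)\in D+B_\delta,\qquad f(a)-f_n(a_n)\in D+B_\delta .$$

Adding these to $f_n(a_n)-f_n(x_n)\in D$ gives $f(a)-f(x)\in D+B_{2\delta}$. As $\delta$ is arbitrary and $D$ is closed, $x\in L(s,a)$. Compactness is the case $s_n=s$, $a_n=a$. □

The second lemma is the domination property.

**Lemma 2** *Suppose that* (H) *holds, $s=(A,f)\in S$ and $a\in A$. Then, $L(s,a)\cap E(s)\neq\emptyset$.*

*Proof* Order the level sets of $s$ by inclusion. By Hausdorff's maximal principle, $L(s,a)$ belongs to a maximal chain. The members of this chain are nonempty and compact, so they have a common point $x$. Let $z\in L(s,x)$. By (1), $L(s,z)$ is contained in every member. By maximality it is itself a member, and so it contains $x$. Thus $f(z)\preceq_D f(x)\preceq_D f(z)$, which gives $f(z)=f(x)$. Hence $x\in L(s,a)\cap E(s)$. □

## 4 Existence of essential sets

Combining the two lemmas gives [3, Theorem 5].

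**Theorem 1** *Suppose that* (H) *holds, $s=(A,f)\in S$ and $y\in M(s)$. Then, $f^{-1}(y)$ is an essential set of $E(s)$.*

*Proof* Fix $a\in f^{-1}(y)$. By (2), $f^{-1}(y)=L(s,a)$, which is compact by Lemma 1. If it is not essential, there are an open set $U\supseteq L(s,a)$ and a sequence $s_n=(A_n,f_n)\to s$ with $E(s_n)\cap U=\emptyset$. Since $h(A_n,A)\to0$, we can choose $a_n\in A_n$ with $a_n\to a$. Lemma 2 gives $x_n\in L(s_n,a_n)\cap E(s_n)$. By Lemma 1, a subsequence of $(x_n)$ converges to a point of $L(s,a)\subseteq U$. This is impossible, because $U$ is open and contains no $x_n$. □

## 5 Characterizations of essential sets and components

We now prove the main theorem. It contains [3, Theorem 7], which assumes (H) and $\mathbb R_+q\subseteq D$ for some $q\ne0_Y$. Indeed, the points $q/n$ then show that $0_Y$ is not isolated in $D$.

**Theorem 2** *Suppose that* (H) *holds and $0_Y$ is not an isolated point of $D$. Let $s=(A,f)\in S$, and let $e(s)\subseteq E(s)$ be nonempty and closed in $X$. Then, $e(s)$ is an essential set of $E(s)$ if and only if every open set $U\supseteq e(s)$ contains $f^{-1}(y)$ for some $y\in M(s)$.*

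*Proof* By Theorem 1, an open set containing an efficient fibre meets $E(s')$ for all $s'$ near $s$. This proves sufficiency.

Conversely, let $e(s)$ be essential and let $U\supseteq e(s)$ be open. Since $e(s)$ is compact, there is $r>0$ such that $d(x,e(s))<2r$ implies $x\in U$. The continuous function

$$\varphi(x):=\max\big\{0,\ \min\{1,\ 2-d(x,e(s))/r\}\big\}$$

vanishes outside $U$ and equals $1$ on the open set $W:=\{x\in X\mid d(x,e(s))<r\}$. For $q\in D\setminus\{0_Y\}$ put $g:=f+\varphi q$. Then $(A,g)\in S$ and $\varrho((A,g),s)\le\|q\|$. As $e(s)$ is essential, we can take $q$ so small that there is a point $x\in E(A,g)\cap W$.

We have $L(s,x)\subseteq U$. Indeed, a point $z\in L(s,x)\setminus U$ would satisfy, by (H),

$$g(x)-g(z)=\big(f(x)-f(z)\big)+q\ \in\ D+q\ \subseteq\ D\setminus\{0_Y\},$$

contrary to $x\in E(A,g)$. By Lemma 2 there is $\bar x\in L(s,x)\cap E(s)$, and (1) and (2) give $f^{-1}(f(\bar x))=L(s,\bar x)\subseteq U$. □

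The proof of the main theorem is now complete. The rest of the section consists of comments and consequences.

**Remark 1** The necessity proof in [3, Theorem 7] asserts that no feasible point of a neighbourhood $W$ of $e(s)$ is efficient. That step needs repair, since $\emptyset\ne e(s)\subseteq W\cap E(s)$. The proof above does not need to decide whether $x\in E(s)$.

**Remark 2** Suppose that $A$ is fixed and only the objective is perturbed. Then we may take $a_n=a$ in the proof of Theorem 1, and for this choice Lemma 1 does not use $D$-upper semicontinuity. Hence Theorems 1 and 2 also hold in the space of all $D$-lower semicontinuous objectives with $A$ fixed. This covers the variant in [3, Remark 5].

The next two examples show that the hypothesis of Theorem 2 is strictly weaker than the existence of a ray, and that it is necessary whenever $X$ has at least two points.

**Example 1** Let $Y=\ell^2$ and $D=\{y\in\ell^2\mid ky_k\in\{0,1,2,\dots\}\text{ for all }k\geq1\}$. Then (H) holds. The $k$th unit vector divided by $k$ lies in $D$, so $0_Y$ is not isolated. However, $D$ contains no ray, because each coordinate takes only countably many values on $D$.

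**Example 2** Let $D$ be any set satisfying (H) in which $0_Y$ is isolated, say $D\cap B_\delta=\{0_Y\}$ with $0<\delta<1$. Take distinct $a,b\in X$, and let $s=(A,f)$ with $A=\{a,b\}$ and $f\equiv0_Y$. If $s'=(A',f')$ and $\varrho(s',s)<\delta/2$, then any two values of $f'$ are less than $\delta$ apart, so $E(s')=A'$. Since $d(a,A')\le\varrho(s',s)$, the set $\{a\}$ is essential. Yet its neighbourhood $X\setminus\{b\}$ does not contain $A$, the only efficient fibre.

Finally, we recover [3, Theorems 8 and 9] under the weaker hypothesis. Components require an additional argument, as they need not be closed in $X$.

**Corollary 1** *Suppose that* (H) *holds, $0_Y$ is not an isolated point of $D$ and $s=(A,f)\in S$. Then, the following hold:*

(i) *A point $\bar x\in E(s)$ is an essential efficient solution if and only if every open set containing $\bar x$ contains an efficient fibre.*

(ii) *A component $c(s)$ of $E(s)$ is essential if and only if every open set containing $c(s)$ contains an efficient fibre.*

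*Proof* Part (i) and the necessity in (ii) follow directly from Theorem 2. For the sufficiency in (ii), put $N_r:=\{u\in X\mid d(u,c(s))<r\}$.

We claim that there is $a\in c(s)$ such that, for every $r>0$, some efficient fibre meets $B(a,r)$ and lies in $N_r$. Otherwise, each $a\in c(s)$ has a radius $r_a$ for which this fails. By hypothesis, the union of the balls $B(a,r_a)$ contains an efficient fibre $F$. Being compact, $F$ is covered by finitely many of these balls, each of which meets $F$. If $B(a,r_a)$ has the largest radius among them, then $F\subseteq N_{r_a}$, contrary to the choice of $r_a$.

By the claim and (2), there are $a_n\in E(s)$ with $a_n\to a$ and $L(s,a_n)\subseteq N_{1/n}$. The set $e(s):=L(s,a)\cap\operatorname{cl}c(s)$ is closed and contains $a$. It lies in $c(s)$, because $L(s,a)\subseteq E(s)$ and a component is closed relative to $E(s)$.

Every open $U\supseteq e(s)$ contains one of the efficient fibres $L(s,a_n)$. If not, choose $x_n\in L(s,a_n)\setminus U$. By Lemma 1 and $d(x_n,c(s))\to0$, a subsequence converges to a point of $e(s)\subseteq U$, which is impossible. Hence $e(s)$ is essential by Theorem 2, and $c(s)$ is an essential component. □

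## 6 Conclusion

In the setting of [3], the characterization of essential sets rests on two properties of level sets: they are upper semicontinuous in the data, and each contains an efficient solution. These properties make every efficient fibre essential. For the converse, it suffices to raise the objective near the given set by one small nonzero element of $D$. Under (H), and provided $X$ has at least two points, the characterization holds for all problems in $S$ exactly when the origin is not isolated in $D$.
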